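# An Asymptotic Upper Bound Theorem for Saw-Tooth Covers and Scarf Complexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cutting angle method of global optimization stores the local minima of a saw-tooth cover built from $K$ support vectors in $n$ variables. Their number is bounded by the number of facets of a cyclic polytope. We study the true worst case, taken over all positions of the sample points. For each fixed $n\ge4$, its ratio to the cyclic bound tends, as $K\to\infty$, to an algebraic number $c_n$ given by a finite optimization problem. We find that $c_5=35/36$ and that $c_n$ decays exponentially in $n$. The same methods apply to the largest $k$th Betti number of a monomial ideal with $K$ generators in $n$ variables. As $k\to\infty$, its limiting ratio to $\binom Kk$ passes from 0 to 1 at $n\sim(12/\pi^2)\,k\ln k$.

## 1. Introduction

The cutting angle method [3] replaces an objective function by a saw-tooth cover, and minimizes the cover by listing its local minima. Batten and Beliakov [4] showed how to obtain the new local minima from those destroyed by the latest support vector. The time and memory of their algorithm are therefore governed by the number of local minima, which they leave as a parameter. This article asks how large that number can be.

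Let $M(K,n)$ be its maximum for $K$ support vectors in $n$ variables. The same quantity counts local upper bounds in multiobjective optimization [11], maximal empty orthants [10] and outside corners of monomial ideals [1]. For fixed $n$ it has order $K^{\lfloor n/2\rfloor}$ [1, 10]. Using a theorem of Scarf [14], Bayer, Peeva and Sturmfels [5] bounded it by the number $\mathrm{Cyc}(K,n)$ of facets of the cyclic $n$-polytope with $K$ vertices. They raised the problem of finding the true maximum, for this and for the other Betti numbers of monomial ideals.

The cyclic bound is asymptotically exact for $n\le3$. For $n=4$, a theorem of Agnarsson, Felsner and Trotter [2] shows that the limiting ratio is $3/4$. To our knowledge the ratio has not been determined for any $n\ge5$. The work of Hoşten and Morris [8], combined with Turán's theorem, gives a saving over the cyclic bound, but one that is doubly exponentially small in $n$.

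We prove the following.

* For every fixed $n\ge4$, the limit $c_n=\lim_{K\to\infty} M(K,n)/\mathrm{Cyc}(K,n)$ exists and is a computable algebraic number. It is attained by support vectors lying on a bounded number of monotone curves (Theorem 2).
* $M(K,5)=(35/36+o(1))K^2$. We also determine the asymptotic maximal number of edges in graphs of order dimension 5 and 6 (Theorem 3 and Section 7).
* There are absolute constants $C,\delta>0$ such that $M(K,n)\le e^{-\delta n}\,\mathrm{Cyc}(K,n)$ whenever $n\ge C$ and $K\ge Cn$ (Theorem 4).
* For the $k$th Betti number, letting first $K$ and then $k$ tend to infinity, the cyclic bound becomes accurate at the sharp threshold $n\sim(12/\pi^2)\,k\ln k$ (Theorem 5).

All maxima are taken over arbitrary sample points. We do not claim that the method's own selection rule produces the extremal sets.

## 2. The saw-tooth cover

Write $I=\{1,\dots,n\}$ and $m=\lfloor n/2\rfloor$. Vector inequalities are componentwise.

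Let $f$ be an increasing positively homogeneous (IPH) function that is positive on the unit simplex $S$. Its support vector at a point $x$ of the relative interior $\operatorname{ri}S$ is $l=(f(x)/x_i)_{i\in I}$. As in [4], every set $\mathcal K$ of support vectors also includes the $n$ basis vectors. The $i$th of these has entry $f(e^i)$ in position $i$ and $\infty$ elsewhere. The saw-tooth cover is
$$h(x)=\max_{l\in\mathcal K}\min_{i\in I}l_ix_i .$$
We define $M(K,n)$ as the largest number of local minimizers of $h$ in $\operatorname{ri}S$, over all $f$ and all $\mathcal K$ with $|\mathcal K|\le K$.

The $i$th basis vector has the least $i$th entry, and no support vector strictly dominates another. Conversely, positive vectors with these two properties are support vectors of the IPH function $h$ itself.

Let $U=\{v: \text{no } l\in\mathcal K \text{ satisfies } l>v\}$. For $v>0$ we have $v\in U$ exactly when $h(1/v)\le1$. By homogeneity, local minimizers of $h$ correspond to local maximizers of $\sum_i1/v_i$ on $U$. Since $U$ is a finite union of orthants $w+R^n_+$, these are the minimal elements of $U$.

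Breaking ties cannot decrease their number. Move each finite entry by at most $\eta$, where $2\eta$ is less than every nonzero difference between entries, and let $U'$ be the new set. If $v$ is minimal in $U$, some minimal $v'\in U'$ satisfies $v'\le v+\eta\mathbf 1$. In turn, some minimal $w\in U$ satisfies $w\le v'+\eta\mathbf 1$. Then $w\le v$, so $w=v$ and $\|v'-v\|_\infty\le\eta$. Thus $v\mapsto v'$ is injective.

We may therefore assume that there are no ties, keeping each basis vector least in its own coordinate and ordering the infinite entries arbitrarily. Only the resulting $n$ orders matter.

A *configuration* is a finite set $V$ with $n$ linear orders $<_i$. For $F\subseteq V$ and $p\in V$, the set of coordinates that $p$ *wins* against $F$ is
$$W(p,F)=\{i\in I:\ p<_iq\text{ for all }q\in F\setminus\{p\}\}.$$
We call $F$ a *face* if $W(p,F)\ne\emptyset$ for every $p\in V$. For vectors, this says that none strictly dominates the componentwise minimum of $F$. A $k$-face will mean a face with $k$ elements.

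Subsets of faces are faces, and together the faces form the *Scarf complex*. For nonempty $F$, the sets $W(p,F)$ with $p\in F$ partition $I$. The $n$-faces are the valid combinations of [4], and their componentwise minima are the minimal elements of $U$.

THEOREM 1 ([14]; see also [5, 6]). *If $\mathcal K$ has no ties and $|\mathcal K|>n$, its Scarf complex is the boundary complex of a simplicial $n$-polytope with one facet removed.*

The upper bound theorem for polytopes [15] now gives
$$M(K,n)<\mathrm{Cyc}(K,n)=\binom{K-\lceil n/2\rceil}{m}+\binom{K-m-1}{\lceil n/2\rceil-1}\sim \nu\,\frac{K^m}{m!},$$
where $\nu=1$ for even $n$ and $\nu=2$ for odd $n$.

Let $f_k$ be the number of $k$-faces. The $h$-numbers $b_j$ of the polytope are nonnegative and satisfy $b_j=b_{n-j}$, $\sum_j b_j=f_n+1$ and $f_k=\sum_{j\le k}\binom{n-j}{k-j}b_j$ for $k<n$ [15]. Hence
$$f_n\le2\sum_{k=0}^mf_k,\qquad f_n=\nu f_m+O_n(K^{m-1}).\tag{1}$$

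Let $\Phi_k(K,n)$ be the largest number of $k$-faces in a configuration with at most $K$ points. Any configuration becomes a set of support vectors if we delete the points that precede some other point in all orders and adjoin basis vectors. Neither operation destroys a face. Therefore
$$\nu\,\Phi_m(K-n,n)-O_n(K^{m-1})\le M(K,n)\le\nu\,\Phi_m(K,n)+O_n(K^{m-1}).\tag{2}$$

## 3. Combinatorial formulation

In this section we reduce the asymptotics of $\Phi_k$ to a finite problem.

A *template* $T$ is a configuration in which every point $p$ carries a set $\sigma_p\subseteq I$. We call $\sigma_p$ and $I\setminus\sigma_p$ the two *sides* of $p$. The point stands for a short curve along which the coordinates in $\sigma_p$ increase and the others decrease.

A face $F$ is *two-sided* if $W(p,F)$ meets both sides of $p$ for every $p\in F$. Subsets of two-sided faces are two-sided. Put
$$\Lambda_k(T)=\max_x\ k!\sum_F\prod_{p\in F}x_p,$$
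where $x$ ranges over probability vectors on $V$ and $F$ over two-sided $k$-faces. A template is *complete* if every pair of its points is a two-sided face.

As an example, take the four points
$$(1,2,3,4),\quad(2,1,4,3),\quad(3,4,1,2),\quad(4,3,2,1),$$
and give the $p$th point the set $\sigma_p=\{p\}$. Each point wins its own coordinate against every set, and one more coordinate against any single point. So this template is complete, and $\Lambda_2=3/4$.

Complete templates have bounded size. To see this, let
$$A(p,q)=\{i:p<_iq\},\qquad \mathcal A_p=\{A(p,q):q\ne p\}.$$
In a complete template any two members of $\mathcal A_p$ intersect, because $A(p,q)\cap A(p,r)=W(p,\{q,r\})$. Since $A(p,q)$ and $A(q,p)$ are disjoint, the families $\mathcal A_p$ are distinct. The largest size $\kappa_n$ of a complete template is thus at most $2^{2^n}$.

THEOREM 2. *Fix $2\le k\le n/2$, and let $c(n,k)$ be the maximum of $\Lambda_k(T)$ over the finitely many complete templates with $n$ orders. Then $\Lambda_k(T)\le c(n,k)$ for every template, and*
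$$\Phi_k(K,n)=c(n,k)\frac{K^k}{k!}+O_n\big(K^{k-1/(n+1)}\big).$$
*The number $c(n,k)$ is algebraic and computable, and $c(n,k)\le c(n,2)=1-1/\kappa_n$. In particular, for $n\ge4$,*
$$\lim_{K\to\infty}\frac{M(K,n)}{\mathrm{Cyc}(K,n)}=c_n:=c(n,m)<1 .$$

For $k=2$, a reduction by Ramsey theory and Turán's theorem was used in [2]. The weight shifting below comes from [13, 7].

*Proof.* *Reduction to complete templates.* Let $\Lambda_k(T)>0$, and choose an optimal $x$ with smallest support. Suppose two points $p,q$ of the support lie in no common two-sided $k$-face within the support. Then the objective is affine in the direction $e^p-e^q$, so one of the two weights can be reduced to zero without loss. This contradicts minimality. Deleting the points outside the support preserves the two-sided faces inside it. We obtain a complete template with value at least $\Lambda_k(T)$.

*Lower bound.* Take an optimal pair $T,x$. Replace each $p$ by the points $(p,t)$, $1\le t\le\lfloor x_pK\rfloor$, placed consecutively at the position of $p$ in every order. Let $t$ increase along the orders in $\sigma_p$ and decrease along the others.

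Given a two-sided $k$-face $F$, choose one point $(p,t_p)$ for each $p\in F$. We check that the chosen set is a face. A point $(r,t)$ with $r\notin F$ wins every coordinate of $W(r,F)$. A point $(p,t)$ with $p\in F$ wins the coordinates of $W(p,F)\cap\sigma_p$ if $t\le t_p$, and those of $W(p,F)\setminus\sigma_p$ if $t\ge t_p$. All these sets are nonempty. This gives at least $c(n,k)K^k/k!-O_n(K^{k-1})$ faces.

*Upper bound.* Let $|V|\le K$ and $t=\lceil K^{1/(n+1)}\rceil$. Cut each order into $t$ intervals of at most $\lceil K/t\rceil$ points. This divides $V$ into at most $t^n$ cells. Call $p$ a *middle point* if its cell contains points $p',p''$ such that $p$ lies strictly between them in every order.

By repeated use of the Erdős–Szekeres theorem, any $2^{2^{n-1}}+1$ points contain three that are monotone in all $n$ orders. So only $O_n(t^n)$ points are not middle points. For a middle point put $\sigma_p=A(p',p)$, so that $I\setminus\sigma_p=A(p'',p)$. Choose the remaining $\sigma_p$ arbitrarily.

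Let $F$ be a face consisting of middle points, no two of which share an interval of any order. For $p\in F$, the points $p'$ and $p''$ compare with the rest of $F$ exactly as $p$ does. Hence
$$W(p',F)=W(p,F)\cap\sigma_p,\qquad W(p'',F)=W(p,F)\setminus\sigma_p .$$
Both sets are nonempty, so $F$ is two-sided. Thus all but $O_n(t^nK^{k-1}+K^k/t)$ of the $k$-faces are two-sided. Using uniform weights, we see that there are at most $c(n,k)K^k/k!$ two-sided ones.

*The constant.* The maximum of an integer polynomial on a simplex is algebraic and computable, by quantifier elimination over the reals. The objective defining $\Lambda_k$ is the probability that $k$ independent draws from $x$ are distinct and form a two-sided face. It is therefore at most $1-\sum x_p^2\le1-1/|V|$. Equality holds for $k=2$, a complete template and uniform weights. The last assertion follows from (2). ∎

## 4. Five and six variables

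Hoşten and Morris [8] related configurations in which all pairs are faces to maximal intersecting families. We show that the points of a complete template correspond to pairs of adjacent families.

A family of subsets of $I$ is *intersecting* if any two members meet. A maximal intersecting family is closed under taking supersets and contains exactly one set from each complementary pair $\{X,I\setminus X\}$. Let $\Gamma_n$ be the graph on these maximal families in which two are adjacent if they differ on exactly one pair. It is a subgraph of a cube, so it is bipartite. Two families have the same colour if they differ on an even number of pairs.

LEMMA 1. *If a complete template has $\kappa\ge2$ points, then $\Gamma_n$ has a matching with $\kappa$ edges.*

*Proof.* The families $\mathcal A_p\cup\{\sigma_p\}$ and $\mathcal A_p\cup\{I\setminus\sigma_p\}$ are intersecting. They extend to distinct maximal families $\mathcal M$ and $\mathcal M'$. Let $X$ be a minimal member of $\mathcal M\setminus\mathcal M'$. Since $\mathcal M'$ is closed under supersets, $X$ is also minimal in $\mathcal M$. Replacing $X$ by its complement therefore gives a neighbour of $\mathcal M$. This neighbour still contains $\mathcal A_p$, because $X\notin\mathcal M'$.

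We have found an edge both of whose ends contain $\mathcal A_p$. No intersecting family contains both $\mathcal A_p$ and $\mathcal A_q$ for $p\ne q$, so these edges are disjoint. ∎

For the construction we use decision trees. Each internal node asks which set of some complementary pair belongs to the family. The leaves partition the vertices of $\Gamma_n$.

LEMMA 2. *If a decision tree has $\kappa$ leaves that are edges of $\Gamma_n$, then there is a complete template with $\kappa$ points.*

*Proof.* Take these leaves as the points. Let $\{\sigma_p,I\setminus\sigma_p\}$ be the pair on which the two ends of $p$ differ. To define $<_i$, draw the tree so that at every node the answer containing $i$ is on the left, and read the leaves from left to right.

Then $A(p,q)$ is the answer given by $p$ at the node that separates it from $q$. This set belongs to both ends of $p$. It therefore meets $\sigma_p$, $I\setminus\sigma_p$ and every $A(p,r)$. Hence all pairs are two-sided faces. ∎

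THEOREM 3. *We have $\kappa_5=36$ and $\kappa_6=1298$. Consequently*
$$M(K,5)\sim\frac{35}{36}K^2,\qquad \Phi_2(K,5)\sim\frac{35}{72}K^2,\qquad \Phi_2(K,6)\sim\frac{1297}{2596}K^2 .$$

*Proof.* Say that a family *ignores* $z\in I$ if membership is unaffected by adding or removing $z$. Two families that ignore the same element differ on an even number of pairs. The family $\mathcal D_a=\{X:a\in X\}$ ignores every element except $a$. Hence all the $\mathcal D_a$ have the same colour, and so does every family that ignores some element.

We construct trees in which every leaf is either a cube of positive dimension or a single family that ignores an element. Further questions split a $d$-cube into $2^{d-1}$ edges. These edges cover one whole colour class, so they form a maximum matching. By Lemmas 1 and 2, their number is $\kappa_n$.

The two-element members of a family form a graph $G$ with pairwise intersecting edges. Such a graph is empty, a star or a triangle. The only maximal families that contain a singleton are the $\mathcal D_a$.

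*The case $n=5$.* Every such graph $G$ arises from exactly one family without singletons. That family consists of $G$, the triples whose complements are not in $G$, and all larger sets. Ask about the five singletons and the six pairs inside $\{1,2,3,4\}$. Each $\mathcal D_a$ is then a leaf. The other leaves are indexed by the restriction of $G$ to $\{1,2,3,4\}$.

| Restriction of $G$ | Leaves | Optional edges of $G$ | Edges of $\Gamma_5$ obtained |
|---|---|---|---|
| empty | 1 | $15,25,35,45$ | 8 |
| one edge $ab$ | 6 | $a5,b5$ | 12 |
| star at $a$ with 2 or 3 edges | 16 | $a5$ | 16 |
| triangle | 4 | none | 0 |

The family of a triangle consists of the sets containing at least two of its vertices, and it ignores the other elements. Hence $\kappa_5=8+12+16=36$.

*The case $n=6$.* Ask about all fifteen pairs, so that the leaves are indexed by $G$. A star at $a$ with five edges belongs to exactly two families, which differ only in whether they contain $\{a\}$ or its complement.

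For any other $G$, it remains to choose one triple from each of the ten splittings of $I$ into two triples. A triple containing an edge of $G$ must be chosen. On the splittings crossed by every edge of $G$, the choices are free and independent.

| $G$ | Leaves | Dimension of the cube | Edges of $\Gamma_6$ obtained |
|---|---|---|---|
| empty | 1 | 10 | 512 |
| one edge | 15 | 6 | 480 |
| star with 2 edges | 60 | 3 | 240 |
| star with 3 edges | 60 | 1 | 60 |
| star with 4 edges | 30 | 0 | 0 |
| star with 5 edges | 6 | 1 | 6 |
| triangle | 20 | 0 | 0 |

A triangle or a four-edge star lies within five elements. Its unique family is the corresponding family on those five elements with the sixth ignored. Hence $\kappa_6=512+480+240+60+6=1298$.

The asymptotic formulas follow from Theorem 2 and $\mathrm{Cyc}(K,5)\sim K^2$. ∎

As a check, the two trees account for 81 and 2646 families, which are the known orders of $\Gamma_5$ and $\Gamma_6$.

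## 5. Many variables

The values $c_4=3/4$ and $c_5=35/36$ might suggest that the cyclic bound improves with the dimension. In fact it becomes exponentially wasteful.

THEOREM 4.

(a) *We have $e^{-n/2}\le c_n\le O\big(n\,e^{-n/(8e)}\big)$.*

(b) *There are absolute constants $C,\delta>0$ such that $M(K,n)\le e^{-\delta n}\,\mathrm{Cyc}(K,n)$ for all $n\ge C$ and $K\ge Cn$.*

Both upper bounds rest on one observation. If we know most of a face, and we know which coordinates its missing points win, then those points are confined to a small part of the configuration.

LEMMA 3. *Let $\mathcal F$ be a set of $k$-faces of a configuration with at most $K$ points, and let $1\le a<k$. For $F\in\mathcal F$ and an $a$-element set $A\subset F$, put $F'=F\setminus A$ and $J=\bigcup_{p\in A}W(p,F)$. Suppose that each $F'$ occurs together with at most $B$ different sets $J$. Then*
$$|\mathcal F|\le B\Big(\frac ak\Big)^a\frac{K^k}{k!}.$$

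*Proof.* Let $R=\{r\in V\setminus F':W(r,F')\subseteq J\}$. This set depends only on $F'$ and $J$, and it contains $A$.

Fix $F$. For each $r\in V$, choose a coordinate $i(r)\in W(r,F)$ and let $o(r)$ be the first point of $F$ in that order. If $r\in R$, then $i(r)\in J$, and so $o(r)\in A$. The average of $|R|$ over the choices of $A$ is therefore at most $aK/k$. By convexity,
$$\sum_A|R|^{-a}\ge\binom ka\Big(\frac{aK}k\Big)^{-a}.$$
Now sum over $F\in\mathcal F$ and group the terms by $(F',J)$. Each group has at most $|R|^a/a!$ terms. Hence
$$|\mathcal F|\binom ka\Big(\frac{aK}k\Big)^{-a}\le\frac{K^{k-a}}{(k-a)!}\cdot\frac B{a!},$$
which is the claim. ∎

*Proof of Theorem 4.* (a) For the lower bound we use the standard product of $m$ planar staircases. Take $m$ points, with the $p$th first in the orders $2p-1$ and $2p$, and put $\sigma_p=\{2p\}$. They form a two-sided face, so $c_n\ge m!/m^m\ge e^{-m}$.

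For the upper bound, the proof of Theorem 2 shows that it suffices to count the two-sided $m$-faces of a template with at most $K$ points. Apply Lemma 3 with $k=m$ and $a=\lfloor m/(4e)\rfloor$, which we may assume positive.

In passing from $F'$ to $F$, each $p\in F'$ keeps a coordinate of $W(p,F')$ on each of its sides. Since $xy\le2^{x+y-2}$ for positive integers $x,y$, the number of ways to select these kept coordinates is at most
$$\prod_{p\in F'}2^{|W(p,F')|-2}=2^{n-2(m-a)}\le2^{2a+1}.$$
At most $2a+1$ coordinates remain, and $J$ consists of at least $2a$ of them. So we may take $B=(2a+2)2^{2a+1}$. This gives
$$c_n\le(4a+4)(4a/m)^a\le(4a+4)e^{-a}.$$

(b) Put $u_k=K^k/k!$, $a=\lfloor m/200\rfloor$ and $s=\lceil\varepsilon m\rceil$. Fix the constant $\varepsilon\in(0,1/4)$ so small that, for all large $m$,
$$2^{16s}\sum_{j\le3s}\binom nj\le2^a.\tag{3}$$
This is possible because the logarithm of the left side is $O(\varepsilon\ln(1/\varepsilon)\,m)$ for large $m$. Let $C\ge2/\varepsilon$.

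Call a point $p$ of a face $F$ *weak* if $|W(p,F)|=1$. We count the $k$-faces with $k\le m$ in three classes.

*Small faces.* For $k\le m-s$ there are at most $u_k\le(m/K)^su_m\le2^{-s}u_m$ faces.

*Faces with at least $3s$ weak points.* Suppose that $p\in F$ and $W(p,F)=\{i\}$. Among the points $r$ with $W(r,F\setminus\{p\})=\{i\}$, the point $p$ is last in order $i$, since any later one would have $W(r,F)=\emptyset$. So $p$ is determined by $F\setminus\{p\}$ and $i$. Deleting $p$ passes its coordinate to one other point, so it lowers the number of weak points by at most two.

Let $N(k,t)$ be the number of $k$-faces with at least $t$ weak points. We have shown that $t\,N(k,t)\le n\,N(k-1,t-2)$. Applying this $s$ times, for $k\ge3s$, gives
$$N(k,3s)\le(n/s)^s\,u_{k-s}\le\Big(\frac{nm}{sK}\Big)^su_m\le2^{-s}u_m .$$

*The remaining faces.* These have $k>m-s$ points, fewer than $3s$ of them weak. We apply Lemma 3. The face $F'$ also has fewer than $3s$ weak points, and
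$$\sum_{p\in F'}\big(|W(p,F')|-2\big)=n-2(k-a)\le2a+2s.$$
The positive terms of this sum add up to at most $2a+5s$. Hence the points with $|W(p,F')|\ge3$ win at most $6a+15s$ coordinates in total.

Every other coordinate of $J$ is lost by a point with $|W(p,F')|=2$, which thereby becomes weak in $F$. There are fewer than $3s$ such coordinates. So we may take
$$B=2^{6a+15s}\sum_{j\le3s}\binom nj .$$
Since $a/k\le1/128$, Lemma 3 and (3) bound the number of these faces by $2^{-s}u_k\le2^{-s}u_m$.

By (1), we conclude that $M(K,n)\le4(m+1)\,2^{-\varepsilon m}u_m$. On the other hand,
$$\mathrm{Cyc}(K,n)\ge(K-n)^m/m!\ge(1-1/C)^m\,u_m .$$
A sufficiently large $C$ gives the result. ∎

## 6. A sharp threshold

Theorem 4 shows that only an exponentially small fraction of the $k$-sets can be faces when $k=\lfloor n/2\rfloor$. We now find how many variables are needed for almost all of them to be faces. The constant comes from the integral
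$$\int_0^\infty-\ln(1-e^{-t})\,dt=\frac{\pi^2}6 .\tag{4}$$

THEOREM 5. *Fix $\varepsilon>0$. As $k\to\infty$, uniformly in $n$,*
$$c(n,k)\to1\quad\text{if }\ n\ge\Big(\frac{12}{\pi^2}+\varepsilon\Big)k\ln k,$$
$$c(n,k)\to0\quad\text{if }\ 2k\le n\le\Big(\frac{12}{\pi^2}-\varepsilon\Big)k\ln k .$$

We use two groups of standard facts.

* The entries of a uniform random permutation are negatively associated. So are independent variables, and so is a union of independent negatively associated families. For such variables, decreasing events that depend on disjoint sets of variables satisfy $P(\bigcap E_i)\le\prod P(E_i)$ [9].
* Increasing events of a Poisson process $X$ are positively correlated. Every bounded functional $Y$ of $X$ satisfies $\operatorname{Var}Y\le E\sum_{z\in X}(Y(X)-Y(X\setminus\{z\}))^2$, by the Poincaré inequality and the Mecke equation [12].

*Proof.* *Above the threshold.* Generate $v$ points independently as follows. The first $m$ coordinates of a point are $(\tau(i)-U_i)/m$, where $\tau$ is a uniform permutation of $\{1,\dots,m\}$ and the $U_i$ are independent and uniform on $(0,1)$. The next $m$ coordinates are an independent copy. If $n$ is odd, the last order is arbitrary. Put $\sigma_p=\{1,\dots,m\}$ for every $p$.

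Each random coordinate is uniform on $(0,1)$. Condition on one point $p$, and consider at most $k$ other points. By negative association, the probability that $p$ wins no coordinate in a given block of $m$ against them is at most
$$\theta=\prod_{j=1}^m\big(1-(1-j/m)^k\big).$$
The probability that it wins none in either block is at most $\theta^2$. A fixed $k$-set therefore fails to be a two-sided face with probability at most $2k\theta+v\theta^2$.

Take $v=\lceil k/\theta\rceil$ and uniform weights. The $k$ draws are distinct except with probability at most $k^2/v$. Hence some outcome $T$ has $\Lambda_k(T)\ge1-O(k\theta)$.

By monotonicity of the summand, Fatou's lemma and (4),
$$-\ln\theta\ge\frac mk\int_{k/m}^{k}-\ln\big(1-(1-t/k)^k\big)\,dt\ge\Big(\frac{\pi^2}6-o(1)\Big)\frac mk .$$
The assumption on $n$ now gives $k\theta\to0$.

*Below the threshold.* Take any template and any weights $x$. Let $\Omega=V\times[0,1]$, with the product $\mu$ of $x$ and Lebesgue measure. Extend the orders lexicographically, and let $(p,t)$ inherit the sides of $p$. Draw $\omega_1,\omega_2,\dots$ independently from $\mu$. It suffices to show that, with probability $1-o(1)$, one of $\omega_1,\dots,\omega_k$ wins no coordinate on one of its sides against the others. All estimates will be uniform in the template and the weights.

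Put $L=3\ln k$ and $D=\ln^3k$. Let $Q_i$ be the initial segment of order $i$ with measure $L/k$. With probability at least $1-ne^{-L}=1-o(1)$, every $Q_i$ contains one of the first $k$ points. Define
$$I(\omega)=\{i:\omega\in Q_i\},\qquad\Omega'=\{\omega:|I(\omega)|\le D\}.$$
The mean of $|I(\omega)|$ is $nL/k=O(\ln^2k)$, so $\mu(\Omega')=1-o(1)$.

Fix a small $\eta>0$. Let $N$ be an independent Poisson variable with mean $\lambda=(1-\eta)k$. Then $X=\{\omega_1,\dots,\omega_N\}$ is a Poisson process, and $N\le(1-\eta/2)k$ with probability $1-o(1)$.

For $\omega\in\Omega'$ and a side $\sigma$ of $\omega$, say that $(\omega,\sigma)$ is *blocked* if, for every $i\in\sigma\cap I(\omega)$, some point of $X\cap\Omega'$ precedes $\omega$ in order $i$. Suppose that every $Q_i$ is occupied and that $(\omega_j,\sigma)$ is blocked for some $N<j\le k$. Then $\omega_j$ wins no coordinate of $\sigma$, as required. It remains to show that such a $j$ is likely to exist.

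Let $Y$ be the $\mu$-measure of the blocked points, averaged over the two sides. Let $y_i(\omega)$ be the measure of the part of $\Omega'$ that precedes $\omega$ in order $i$. Positive correlation gives
$$P\big((\omega,\sigma)\text{ is blocked}\big)\ge\prod_{i\in\sigma}\big(1-e^{-\lambda y_i(\omega)}\big).$$
The map $y_i$ sends $\mu$ restricted to $\Omega'$ to Lebesgue measure on $[0,\mu(\Omega')]$. Each coordinate lies on exactly one side of $\omega$. Jensen's inequality and (4) therefore give
$$EY\ge\mu(\Omega')\exp\Big(-\frac{\pi^2n}{12\,\lambda\,\mu(\Omega')}\Big)\ge k^{-1+\gamma}$$
for some $\gamma>0$ and all large $k$, provided that $\eta$ is small in terms of $\varepsilon$.

Deleting a point $z$ from $X$ can unblock $(\omega,\sigma)$ only if $z\in\Omega'$ and $\omega\in Q_i$ for some $i\in I(z)$. It therefore lowers $Y$ by at most $DL/k$. Also, for any blocked pair, at most $D$ points of $X$ unblock it when deleted alone, namely at most one for each $i\in I(\omega)$. The decreases thus sum to at most $DY$, and
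$$\operatorname{Var}Y\le\frac{D^2L}{k}\,EY=o\big((EY)^2\big).$$

By Chebyshev's inequality, $Y\ge k^{-1+\gamma}/2$ with probability $1-o(1)$. Given $X$, each later point is blocked on some side with probability at least $Y$, independently of the other later points. When $N\le(1-\eta/2)k$, the probability that none of $\omega_{N+1},\dots,\omega_k$ is blocked is at most $e^{-\eta kY/2}=o(1)$. ∎

## 7. Discussion

The algorithm of [4] builds a directed graph whose nodes are all the combinations that are valid at some stage. Its size measures the total output of the updates, and our results bound it too.

COROLLARY. *For $K$ support vectors in $n$ variables without ties, inserted in any order after the basis vectors, this graph has at most $M(K+1,n+1)$ nodes. For $n=4$, the maximum over all such sets and orders is $(35/36+o(1))K^2$.*

*Proof.* Append the coordinate $K+2-j$ to the $j$th vector for $j>n$, and append $\infty$ to the basis vectors. Add the new basis vector $(\infty,\dots,\infty,1)$.

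Consider a valid combination of the lifted set. If its last coordinate is won by the $j$th vector, the other $n$ members form a combination that is valid at stage $j-1$ and is destroyed at stage $j$. If it is won by the new basis vector, they form a combination that is valid at the end. This is a bijection with the nodes of the graph, which proves the bound.

For sharpness, take the five-variable configuration given by the proofs of Theorems 2 and 3. Of any two of its points, each precedes the other in two or three orders. So no point dominates another after the fifth coordinate is deleted. The projected points, with four basis vectors, are therefore support vectors. Insert them in decreasing order of the deleted coordinate. ∎

The results have two further readings.

By [5], the Scarf complex of a generic monomial ideal gives its minimal free resolution, and generic deformation cannot lower the Betti numbers. Hence $\Phi_k(K,n)$ is the largest $k$th Betti number of a polynomial ring in $n$ variables modulo a monomial ideal with at most $K$ generators. Theorems 2, 3 and 5 apply to this maximum as stated.

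Likewise, $\Phi_2(K,n)$ is the largest number of edges in a graph on $K$ vertices whose incidence poset has dimension at most $n$ [2, 6]. Theorem 3 continues the constant $3/8$ found in [2] for dimension 4 with $35/72$ for dimension 5 and $1297/2596$ for dimension 6.

## 8. Conclusion

In every fixed dimension, the leading term of the worst-case number of local minima of a saw-tooth cover is determined by a finite template. In five variables an optimal template has 36 points. In many variables the worst case is exponentially smaller than the bound inherited from convex polytopes, already when the number of support vectors is a large constant times the dimension.

The finite problem of Theorem 2 grows very quickly, and we have not evaluated $c_n$ for $n\ge6$. The exact rate of decay of $c_n$, between the two bounds of Theorem 4(a), also remains open.
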